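# Order Barriers for the Bias of the Closed-loop SRIVC Estimator with Linear Input Reconstruction

Claude

*Autonomous unpublished manuscript*

## 1 Problem Formulation

Let a strictly proper plant $G^*=B^*/A^*$ operate under a known, proper, continuous-time controller $C=F/L$:
$$
y(t)=G^*(p)u(t)+v(t),\qquad u(t)=r(t)-C(p)y(t).
$$
The reference is generated from its samples at $t_k=kh$ by a zero-order hold (ZOH, $\eta=1$) or a first-order hold (FOH, $\eta=2$). The degrees of $A^*,B^*,L,F$ are $n,m,n_l,n_f$, and we set
$$
d=n-m,\qquad \rho=d+n_l-n_f,\qquad \nu=\rho+\eta .
$$

Pan, Welsh, González and Rojas [1], building on [2], showed that the closed-loop SRIVC (CLSRIVC) estimator is generically inconsistent in this loop, because a hold does not reproduce $u(t)$. The later study [3] obtains consistency for discrete-time controllers and suggests oversampling to reduce the bias otherwise. The remedy in [4] requires the continuous-time input to be known. To our knowledge, no earlier result limits what better interpolation and oversampling can achieve together.

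We establish such limits as $h\to0$, for stable plants, controllers and loops with multisine reference samples. The input is measured $M$ times per period and is reconstructed, from these measurements and the reference, by a linear rule of bounded gain.

- No rule makes the bias $o(h^{2M+\nu-1})$ on an open set of plants, even if it is designed for the given controller and reference. This requires $n\ge2$ or $\rho=1$, and that $C$ is non-zero at some reference frequency.
- For equally spaced measurements that include $t_k$, the exponent in this barrier is $2\lceil\nu/2\rceil+2\lfloor M/2\rfloor$. We attain it unless $d=1$, $\nu$ is odd and $M$ is even.
- For rules that must serve all loops with given $d$ and $\nu$, we find the best exponent for every placement of the measurements. When $M\ge4\nu-6$, its maximum is exactly $2M+2\lfloor d/2\rfloor$.

To describe the rules, fix a *pattern* $\tau=\{\tau_1,\dots,\tau_M\}\subset[0,1)$ and measure $u$ at $t_k+\tau_lh$. The output is measured at $t_k$. Since $r(t)$ is known, reconstructing $u$ is equivalent to reconstructing $w=r-u$. A *rule* forms $\tilde u=r-\tilde w$, where
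$$
\tilde w(t)=\sum_{k\in\mathbb Z}\Big[\kappa_0(t/h-k)\,r(t_k)+\sum_{l=1}^M\kappa_l(t/h-k)\,w(t_k+\tau_lh)\Big],
\qquad \sup_{h,x}\sum_{k,l}|\kappa_l(x-k)|<\infty .
\tag{1}
$$
The real measurable kernels $\kappa_l$ may be non-causal, have infinite memory and depend arbitrarily on $h$. ZOH, FOH, local polynomial and spline interpolation of $u$ are special cases.

The model is $G=B/A$, with $A=a_1p^n+\dots+a_np+1$, $B=b_0p^m+\dots+b_m$ and $\boldsymbol\theta=[a_1,\dots,a_n,b_0,\dots,b_m]^\top$. Write $Q=AL+BF$ and $\mathbf z(p)=[p^{n+m},\dots,p,1]^\top$. The regressor and instrument are those of [1], with $\tilde u$ as the input:
$$
\boldsymbol\varphi_f=\Big[-\tfrac{p^n}{A}y(t_k),\dots,-\tfrac{p}{A}y(t_k),\ \big\{\tfrac{p^m}{A}\tilde u\big\}_{t_k},\dots,\big\{\tfrac1A\tilde u\big\}_{t_k}\Big]^\top,\qquad
\hat{\boldsymbol\varphi}_f=\mathbf S(-B,A)\frac{L\,\mathbf z(p)}{AQ}r(t_k).
$$
The Sylvester matrix $\mathbf S(-B,A)$ is non-singular for coprime $A,B$. The output is interpolated by a ZOH or FOH, and $y_f=A^{-1}y(t_k)$.

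Let $\bar{\mathbb E}$ denote the time average of the expectation. Because $y_f-\boldsymbol\varphi_f^\top\boldsymbol\theta=y(t_k)-\{G\tilde u\}_{t_k}$, the CLSRIVC iteration for infinite data is
$$
\boldsymbol\theta\mapsto\boldsymbol\theta+\bar{\mathbb E}\{\hat{\boldsymbol\varphi}_f\boldsymbol\varphi_f^\top\}^{-1}\mathbf S(-B,A)\mathbf V(\boldsymbol\theta),\qquad
\mathbf V(\boldsymbol\theta)=\bar{\mathbb E}\Big\{\frac{L\,\mathbf z(p)}{AQ}r(t_k)\,\big(y(t_k)-\{G\tilde u\}_{t_k}\big)\Big\}.
\tag{2}
$$
We define $\operatorname{bias}(h)$ as the distance from the true parameter $\boldsymbol\theta^*$ to the solution set of $\mathbf S\mathbf V=\mathbf 0$, and as $\infty$ if that set is empty. A lower bound on it therefore applies to every converging point.

## 2 Theoretical Analysis

**Assumption 1.** The polynomials $A^*$, $L$ and $A^*L+B^*F$ are Hurwitz, and $A^*,B^*$ are coprime. The degrees $n>m\ge0$ and $n_l\ge n_f\ge0$ are exact, and the model has the true degrees.

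**Assumption 2.** The reference samples are $r(t_k)=\sum_{l=1}^{n_r}\alpha_l\cos(\omega_lt_k+\phi_l)$, with $2n_r\ge n+m+1$. The amplitudes $\alpha_l>0$ and the distinct frequencies $\omega_l>0$ do not depend on $h$.

**Assumption 3.** The noise $v$ is a held, zero-mean, stationary sequence, and the loop is in steady state.

The instrument is deterministic, so the noise does not contribute to (2). We omit it from now on.

Let $\beta_0=1$. For $j\ge1$, let $\beta_j$ be the $1$-periodic function with mean zero and Fourier coefficients $(2\pi\mathrm ik)^{-j}$, $k\ne0$. On $[0,1)$ it is $-1/j!$ times the $j$-th Bernoulli polynomial, and $|\beta_j|\le4(2\pi)^{-j}$. Define the spaces of real polynomials
$$
\mathcal P_k=\{f:\ f^{(j)}(0)=f^{(j)}(1),\ 0\le j\le k-2\}=\operatorname{span}\{1,\beta_k,\beta_{k+1},\dots\},\qquad
\mathcal Z_k=\{f\in\mathcal P_k:\ f|_\tau=0\}.
$$
Integrals without limits are over $[0,1]$. The bias is governed by the integers
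$$
\begin{aligned}
D_k(\tau)&=\min\{\deg f:\ f\in\mathcal Z_k,\ \textstyle\int f\ne0\},\\
q(\tau)&=\min\{\deg f+\deg g:\ f\in\mathcal Z_\nu,\ g\in\mathcal P_d,\ \textstyle\int fg\ne0\}.
\end{aligned}
$$
Taking $g=1$ shows that $q\le D_\nu$. They are finite by Lemma 2 below.

We first expand $\mathbf V(\boldsymbol\theta^*)$. Fix $s\in\Sigma:=\{\pm\mathrm i\omega_l\}$. For a strictly proper $W$ without a pole at $s$, put $W_0=W(s)$, write $W(s+z)=\sum_{j\ge1}W_jz^{-j}$ near infinity, and define
$$
K_W(x)=\sum_{j\ge0}W_jh^j\beta_j(x).
\tag{3}
$$
For small $h$ the series converges geometrically, locally uniformly in the coefficients of $W$. Its Fourier coefficients are $W(s_k)$, where $s_k=s+2\pi\mathrm ik/h$. Hence, if $W$ is stable and $f$ is bounded and $1$-periodic, the response of $W$ to $e^{st}f(t/h)$ at $t_k$ is $e^{st_k}\int K_W(-x)f(x)\,dx$.

The held version of the sequence $e^{st_k}$ is $c_s\sum_k(s/s_k)^\eta e^{s_kt}$. Here $c_s=(1-e^{-sh})/(sh)$ for a ZOH and $c_s=(2\cosh sh-2)/(sh)^2$ for an FOH, so $c_s\to1$. The response of $W$ to this held signal is $c_se^{st}K_{(s/p)^\eta W}(t/h)$.

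In particular, this component of the reference produces $w(t)=c_se^{st}K_U(t/h)$, where
$$
U=\Big(\frac sp\Big)^\eta\frac{G^*C}{1+G^*C}
$$
has relative degree $\nu$. By (1), it produces $\tilde w(t)=c_se^{st}\big[\zeta_0(t/h)+\sum_{l\ge1}K_U(\tau_l)\zeta_l(t/h)\big]$, where
$$
\zeta_0(x)=c_s^{-1}\sum_k\kappa_0(x-k)e^{sh(k-x)},\qquad
\zeta_l(x)=\sum_k\kappa_l(x-k)e^{sh(k+\tau_l-x)}
$$
are periodic and uniformly bounded.

Let $\gamma_i$ and $\lambda_j$ be the coefficients in (3) of $G^*$ and $U$. Only the indices $i\in\{0,d,d+1,\dots\}$ and $j\in\{0,\nu,\nu+1,\dots\}$ occur. The sampled response of $G^*$ to $w-\tilde w$ is $c_se^{st_k}E(s)$, with
$$
E(s)=\sum_i(-h)^i\gamma_i\Big(\sum_jh^j\lambda_je_{ij}-e_i\Big),\qquad
e_{ij}=\int\beta_i\Big(\beta_j-\sum_{l\ge1}\beta_j(\tau_l)\zeta_l\Big),\qquad e_i=\int\beta_i\zeta_0 .
\tag{4}
$$
For a given rule, $e_{ij}$ and $e_i$ depend only on $h$ and $s$. Whatever the rule, they satisfy
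$$
\sum_{i,j}g_if_je_{ij}=\int fg\qquad\text{for } f=\sum f_j\beta_j\in\mathcal Z_\nu,\quad g=\sum g_i\beta_i\in\mathcal P_d .
\tag{5}
$$
For $h<\pi/\max_l\omega_l$, averaging over time gives
$$
\mathbf V(\boldsymbol\theta^*)=-\sum_{s\in\Sigma}\mu_s\boldsymbol\Psi(-s)E(s),\qquad
\boldsymbol\Psi(s)=K_{(s/p)^\eta L\mathbf z/(AQ)}(0)=\frac{L(s)\mathbf z(s)}{A(s)Q(s)}+O(h),
\tag{6}
$$
where $A,Q$ take their true values and $\mu_{\pm\mathrm i\omega_l}=|c_{\mathrm i\omega_l}|^2\alpha_l^2/4$.

In the following theorem, balls and Lebesgue measure refer to the coefficients of the transfer functions written with monic denominators.

**Theorem 1.** *Fix a pattern $\tau$ and let Assumptions 1–3 hold.*

1. *There is a causal rule of finite memory, whose kernels depend only on $\tau$, $d$ and $\nu$, with the following property. For all small $h$, the iteration (2) is a contraction on a fixed ball about $\boldsymbol\theta^*$, and its converging point is $\boldsymbol\theta^*+O(h^{q(\tau)})$.*
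2. *Fix the controller and the reference, with $C(\mathrm i\omega_l)\ne0$ for some $l$. Suppose that $n\ge2$ or $\rho=1$. Let $\mathcal U$ be a closed ball of plants satisfying Assumption 1, and let $N=D_\nu(\tau)$. For every rule and every $\epsilon>0$ there are $c,h_0>0$ such that, for each $h<h_0$,*
$$\operatorname{bias}(h)\ge c\,h^N$$
*on $\mathcal U$ outside a set of measure at most $\epsilon$.*
3. *Suppose that $m,n_f\ge q(\tau)$, and let $\mathcal U$ be a closed ball of plant–controller pairs satisfying Assumption 1. For every rule used throughout $\mathcal U$, the conclusion of Statement 2 holds with $N=q(\tau)$.*

Since $\epsilon$ is arbitrary, the points of $\mathcal U$ at which the bias is $o(h^N)$ form a null set.

*Proof of Statement 1.* Let $i<q$, with $i=0$ or $i\ge d$. Consider the functional $f\mapsto\int\beta_if$ on the members of $\mathcal P_\nu$ of degree below $q-i$. By the definition of $q$, it vanishes whenever $f|_\tau=0$. It therefore equals $\sum_l\sigma_{il}f(\tau_l)$ for some real weights $\sigma_{il}$.

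Choose polynomials $\zeta_l^\circ$ on $[0,1)$, extended periodically, with $\int\beta_i\zeta_l^\circ=\sigma_{il}$ for all these $i$. Let $\pi_l(t)$ be the value at $t$ of the polynomial of degree below $q$ through the $q$ most recent samples $w(t_k+\tau_lh)$. The rule is
$$
\tilde w(t)=\sum_{l=1}^M\zeta_l^\circ(t/h)\,\pi_l(t).
$$
Extrapolation reproduces $e^{st}$ with error $O(h^q)$, so $\zeta_l=\zeta_l^\circ+O(h^q)$ and $\zeta_0=0$. Thus $e_{ij}=O(h^q)$ for $i+j<q$, and (4) and (6) give $\mathbf V(\boldsymbol\theta^*)=O(h^q)$.

Write $S^*=1/(1+G^*C)$. Since $e_{00}\to0$, the amplitude of $\{W\tilde u\}_{t_k}$ at frequency $s$ tends to $W(s)S^*(s)$ for every stable, strictly proper $W$. By (3), all amplitudes entering (2) are analytic in $\boldsymbol\theta$ and converge uniformly on a complex neighbourhood of $\boldsymbol\theta^*$. Their derivatives therefore converge too.

At $\boldsymbol\theta^*$, the regressor and the instrument both have limiting amplitude $S^*(s)\nabla_{\boldsymbol\theta}G(s)$. The limiting normal matrix is
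$$
\mathbf R=\sum_{s\in\Sigma}\big(\lim_{h\to0}\mu_s\big)|S^*(s)|^2\,\nabla_{\boldsymbol\theta}G(-s)\nabla_{\boldsymbol\theta}G(s)^\top .
$$
It is positive definite. Indeed, $S^*(s)\neq0$, and by coprimeness a non-trivial combination of the entries of $\nabla_{\boldsymbol\theta}G$ has a non-zero numerator of degree at most $n+m<|\Sigma|$.

The residual has limiting amplitude $S^*(s)(G^*(s)-G(s))$. Hence the limit of the map (2) has derivative $\mathbf I-\mathbf R^{-1}\mathbf R=\mathbf 0$ at $\boldsymbol\theta^*$. For small $h$, the map is therefore $\frac12$-Lipschitz on a fixed ball and moves its centre by $O(h^q)$. The contraction principle completes the proof. ∎

*Proof of Statements 2 and 3.* A large reconstruction error could cancel in the sum (6). We exclude this by continuing (6) to complex plants with an open-loop or closed-loop pole at a reference frequency, where the terms separate.

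*Step 1: reduction to a polynomial.* By (1) and (3), $\mathbf V$ is Lipschitz on a ball of fixed radius about $\boldsymbol\theta^*$, uniformly over $\mathcal U$ and small $h$. The Sylvester matrix is non-singular on this ball if the radius is small. Consequently
$$
\operatorname{bias}(h)\ge c_1\min\{1,\|\mathbf V(\boldsymbol\theta^*)\|\}.
\tag{7}
$$

Drop the asterisks and make $A$ and $L$ monic, which multiplies (6) by a factor bounded away from zero and infinity in modulus. Let $\xi$ collect the free coefficients: those of $A,B$ in Statement 2, and those of $A,B,L,F$ in Statement 3. Since $Q$ is monic, all coefficients of positive index in the expansions of $G$, $U$ and $\boldsymbol\Psi$ are polynomials in $\xi$. Moreover,
$$
\gamma_0=B(s)/A(s),\qquad \lambda_0=B(s)F(s)/Q(s).
$$

Truncate the three expansions after index $N$ to obtain $E_N$, $\boldsymbol\Psi_N$ and
$$
\mathbf V_N(\xi)=\sum_s\mu_s\boldsymbol\Psi_N(-s)E_N(s).
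$$
The truncation error is $O(h^{N+1})$ uniformly on $\mathcal U$. Put $\delta=\max_{\mathcal U}\|\mathbf V_N\|$ and $\Pi(\xi)=\prod_{s\in\Sigma}A(s)Q(s)$. Then $\Pi\mathbf V_N$ is a polynomial in $\xi$ whose degree is bounded independently of $h$. By equivalence of norms, it is $O(\delta)$ at every fixed complex $\xi$. We will prove that $\delta\ge c_2h^N$.

*Step 2: separation of frequencies.* In Statement 2, choose $s\in\Sigma$ with $F(s)\ne0$, and let $\ell(\xi)$ be $A(s)$ or $Q(s)$. In Statement 3, take any $s\in\Sigma$ and $\ell=A(s)$. In each case $\ell=0$ is a complex hyperplane.

Call a point of this hyperplane *regular* if $B(s)$, $L(\pm s)$ and all other factors of $\Pi$ are non-zero there. Regular points are dense, since none of these polynomials vanishes identically on the hyperplane. For the factors at other frequencies, take $A=(p-s)^n$, $B=0$ and $L$ Hurwitz. For the remaining factor at $s$, take $B(s)F(s)\ne0$.

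At a regular point, $\ell\mathbf V_N=(\Pi\mathbf V_N)/(\Pi/\ell)$ is $O(\delta)$. Only two of its terms survive:
$$
\mu_s\boldsymbol\Psi_N(-s)\,[\ell E_N(s)]+\mu_{-s}[\ell\boldsymbol\Psi_N(s)]\,E_N(-s)=O(\delta).
$$
As $h\to0$, $\boldsymbol\Psi_N(-s)$ tends to a non-zero multiple of $\mathbf z(-s)$, while $\ell\boldsymbol\Psi_N(s)$ is a fixed non-zero multiple of $\mathbf z(s)$. These vectors are linearly independent. Hence, at every regular point,
$$
\ell E_N(s)=O(\delta),\qquad E_N(-s)=O(\delta).
\tag{8}
$$

We combine (8) with an elementary fact. Suppose that an $h$-dependent linear combination of finitely many fixed functions is $O(\delta)$ at each point of a set. If one function lies outside the span of the others on that set, then its coefficient is $O(\delta)$, because a fixed combination of point evaluations extracts it.

*Step 3: a fixed controller.* For $\ell=Q(s)$ we have $\gamma_0=-1/C(s)$, and (8) gives
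$$
-e_{00}/C(s)+\sum_{i=d}^N(-h)^i\gamma_ie_{i0}=O(\delta).
$$
The polynomials $\gamma_d,\dots,\gamma_N$ all vanish at the point $A=(p-s)^n$, $B=0$ of the hyperplane. Their span on the regular points therefore excludes the constant $1$. Thus $e_{00}=O(\delta)$.

For $\ell=A(s)$ we have $\lambda_0=1$, and (8) gives
$$
e_{00}-e_0+\sum_{j=\nu}^Nh^j\lambda_je_{0j}=O(\delta).
$$
The polynomials $1,\lambda_\nu,\dots,\lambda_N$ are linearly independent on this hyperplane. To see this, write $z=p-s$.

- If $n\ge2$, take $A=z^{n-1}(z-a)$ and $B=bz^m$. Then $\lambda_j$ vanishes at $b=0$. Its derivative in $b$ there is the coefficient of $z^{-j}$ in $(s/(s+z))^\eta C(s+z)z^{1-d}/(z-a)$, which has exact degree $j-\nu$ in $a$.
- If $n=\rho=1$, take $A=z$ and $B=b$. Since $C(\infty)\ne0$, $\lambda_j$ has exact degree $j-\eta\ge1$ in $b$.

Hence $h^je_{0j}=O(\delta)$ for $j=0,\nu,\dots,N$. Apply (5) with $g=1$ and an $f$ attaining $D_\nu(\tau)=N$. It gives $0\ne\int f=O(\delta h^{-N})$, as required.

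*Step 4: a varying controller.* Apply (8) with $s$ and $-s$ interchanged. It gives $E_N(s)=O(\delta)$ at the regular points of $A(-s)=0$. Fix a Hurwitz $L$ and an $A$ with $A(-s)=0\ne A(s)$.

The values $\gamma_d,\dots,\gamma_N$ can be assigned successively through the $N-d+1$ leading coefficients of $B$. Since $m\ge N$, the constant coefficient remains free to assign $\gamma_0$.

Now fix $B$ with $\gamma_0\gamma_d\ne0$. The coefficient $\lambda_{\nu+k}$ equals $s^\eta\gamma_d$ times the $(k+1)$-th leading coefficient of $F$, plus a function of the preceding ones. So $\lambda_\nu,\dots,\lambda_N$ can also be assigned successively. Since $n_f\ge N$, the constant coefficient of $F$ then gives $\lambda_0$ any value other than $1$.

The vector of all these $\gamma_i,\lambda_j$ thus has dense range. The functions $\gamma_i\lambda_j$ and $\gamma_i$ in (4) are therefore linearly independent on the hyperplane, and by continuity on its regular points. It follows that $h^{i+j}e_{ij}=O(\delta)$ for $i,j\le N$. Applying (5) to a pair attaining $q(\tau)=N$ gives $0\ne\int fg=O(\delta h^{-N})$.

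*Step 5: from the maximum to most points.* Vector polynomials of bounded degree with maximum norm $1$ on $\mathcal U$ form a compact set, and each has a null zero set. Hence there is $c_3>0$ such that each has norm at least $c_3$ outside a set of measure at most $\epsilon$. Apply this to $\Pi\mathbf V_N$, noting that $|\Pi|$ is bounded above and away from zero on $\mathcal U$. We obtain $\|\mathbf V_N\|\ge c_4h^N$ outside such a set. The truncation error is $O(h^{N+1})$, so (7) proves both statements. ∎

It remains to evaluate $D_\nu$ and $q$. We regard polynomials on $[0,1)$ as functions on the circle, and call them even or odd according to their behaviour under $x\mapsto1-x$. The first two lemmas adapt classical zero-counting and moment-space arguments [5], which were developed for spline quadrature in [6].

**Lemma 1.** *Let $k\ge2$ and $J\ge0$. A non-zero $f\in\mathcal P_k$ of degree at most $k+2J-1$ has at most $2J$ zeros on the circle, where a zero without a sign change counts twice. If $f$ is even, it has at most $J$ distinct zeros in $[0,\frac12]$.*

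*Proof.* If $f$ has $Z>0$ zeros, it has at least $Z$ local extrema, so $f'$ changes sign at least $Z$ times around the circle. Repeating this argument shows the same for $f^{(k-1)}$, which has degree at most $2J$. Including a possible change at $0$, it has at most $2J+1$ sign changes, and their number is even. For even $f$, each zero in $[0,\frac12]$ contributes at least two to $Z$. ∎

The space in Lemma 1 has dimension $2J+1$, so it interpolates arbitrary data at $2J+1$ points. Likewise, its even subspace interpolates at $J+1$ points of $[0,\frac12]$.

**Lemma 2.** *For $k\ge1$, every pattern has $D_k(\tau)\le2M+k-1$, and some pattern gives equality. For $k\ge2$, equality is possible with $0\in\tau$ if and only if $k$ is odd.*

*Proof.* The case $k=1$ is Gauss–Legendre quadrature. Let $k\ge2$ and $D=2M+k-1$.

For small $\epsilon>0$, choose $f_\epsilon\in\mathcal P_k$ of norm $1$ and degree at most $D$ that vanishes at all $\tau_l$ and $\tau_l+\epsilon$. By Lemma 1 these are its only zeros, and all are sign changes. We may thus take $f_\epsilon\ge0$ outside the $M$ short intervals. A limit point as $\epsilon\to0$ is a non-zero, non-negative member of $\mathcal Z_k$. This proves the bound.

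The convex hull of the curve $(\beta_k(x),\dots,\beta_D(x))$ contains the origin in its interior, since every non-trivial combination of these functions takes both signs. It therefore has boundary points $(0,\dots,0,c_\pm)$ with $c_-<0<c_+$. Let $\sigma_\pm$ be any probability measures on the circle representing them.

A supporting hyperplane gives a non-zero $f\ge0$ in $\mathcal P_k$, of degree at most $D$, that vanishes on the support of $\sigma_+$, and similarly for $\sigma_-$. By Lemma 1, each support has at most $M$ points. Both measures integrate $\mathcal P_k$ exactly in degrees below $D$, so their supports have $D_k\ge D$. By the bound already proved, each has exactly $M$ points and gives equality.

If $k$ is odd, then $\beta_D$ is even, so $\sigma_\pm$ may be chosen symmetric. Suppose neither support contains $0$. Their union then has at most $M$ points in $[0,\frac12]$, because both contain $\frac12$ when $M$ is odd. Even interpolation with $J=M-1$ gives $\sigma_+=\sigma_-$, contradicting $c_+\ne c_-$.

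If $k$ is even, suppose that $0\in\tau$ and $D_k(\tau)=D$. Some signed measure on $\tau$ is then exact in degrees below $D$, and so is its reflection. Their difference is supported on at most $2M-1$ points, so it vanishes by interpolation with $J=M-1$. The measure is thus symmetric and also integrates the odd function $\beta_D$ exactly. This contradicts $D_k(\tau)=D$. ∎

**Lemma 3.** *Let $\tau=\{0,1/M,\dots,(M-1)/M\}$, $k\ge2$ and $0\ne f\in\mathcal Z_k$. Then $\deg f\ge M+1+2\lfloor k/2\rfloor$ in each of the following cases:*

*(a) $k$ and $f$ are even, and $\int f=0$;*

*(b) $k$ and $f$ are odd, $M$ is even, and $\int\beta_1f=0$.*

*Proof.* In both cases $f$ has mean zero. Its other Fourier coefficients are $R(j/M)$, where $R(z)$ is a combination of $z^{-k},\dots,z^{-\deg f}$. The function
$$
\Phi(z)=\sum_{j\in\mathbb Z}R(z+j)
$$
is a combination of derivatives of $\cot\pi z$. It is therefore a polynomial of degree $\deg f$ in $\cot\pi z$, and it decays exponentially as $|\operatorname{Im}z|\to\infty$. We count the roots of this polynomial.

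The decay gives the roots $\pm\mathrm i$. The discrete Fourier transform of $f|_\tau=0$ gives $\Phi(j/M)=0$ for $M\nmid j$, and also $\sum_{j\ne0}R(j)=0$. This yields $M-1$ real roots.

On the line $z=\frac12+\mathrm it$ we have $\cot\pi z=-\mathrm i\tanh\pi t$. The function $\psi(t)=\Phi(\frac12+\mathrm it)$ is real and has the parity of $k$. It suffices to show that $\psi$ has at least $J=\lfloor k/2\rfloor$ sign changes on $t>0$, as these yield $2J$ further roots.

Let $H$ be meromorphic and grow at most polynomially along the strip $|\operatorname{Re}z|\le\frac12$. If $\Phi H$ has no pole in the strip other than $0$, then
$$
2\pi\operatorname{Res}_0(\Phi H)=\int_{-\infty}^\infty\psi(t)\big[H(\tfrac12+\mathrm it)-H(-\tfrac12+\mathrm it)\big]dt .
\tag{9}
$$
The residue vanishes for polynomials $H$ of degree at most $k-2$. Hence $\psi$ is orthogonal to all polynomials of degree at most $k-3$. In particular,
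$$
\int_0^\infty t^{k-2J}\psi(t)P(t^2)\,dt=0\qquad(\deg P\le J-2).
\tag{10}
$$

We obtain one more orthogonality relation. In case (a), take $H=1/z$. The residue is $\sum_{j\ne0}R(j)=0$, and the bracket in (9) is $\Lambda(t^2)$, where $\Lambda(x)=1/(x+\frac14)$.

In case (b), take
$$
H(z)=\frac{\pi M\cot\pi Mz}{z}-\frac1{z^2}=\sum_{j\ge1}\frac2{z^2-j^2/M^2}.
$$
Its poles in the strip are cancelled by zeros of $\Phi$. Applying the residue theorem to each term of $RH$ gives
$$
\operatorname{Res}_0(\Phi H)=\operatorname{Res}_0(RH)=-\sum_{j\ne0}\frac MjR(j/M)=2\pi\mathrm iM\int\beta_1f=0.
$$
Since $M$ is even, the bracket in (9) equals
$$
-\frac{\mathrm it}{t^2+\frac14}\Big(\frac{\pi M\coth\pi Mt}{t}-\frac2{t^2+\frac14}\Big)=-\mathrm it\,\Lambda(t^2),\qquad
\Lambda(x)=\frac1{x+\frac14}\sum_{j\in\mathbb Z,\ j\ne\pm M/2}\frac1{x+j^2/M^2}.
$$

In both cases, (10) also holds with $\Lambda$ in place of $P$, and $(-1)^j\Lambda^{(j)}>0$ on $(0,\infty)$ for all $j\ge0$.

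If $\psi$ has fewer than $J-1$ sign changes on $t>0$, a polynomial $P(t^2)$ with the same sign changes contradicts (10). If it has exactly $J-1$, let $P$ interpolate $\Lambda$ at their squares, with $P=0$ when $J=1$. By the interpolation error formula, $(\Lambda-P)(t^2)$ changes sign exactly where $\psi$ does. This again contradicts orthogonality. ∎

**Theorem 2.** *Let $\nu>d\ge1$ and $M\ge1$.*

1. *Every pattern satisfies $q(\tau)\le D_\nu(\tau)\le2M+\nu-1$.*
2. *For $\tau=\{0,1/M,\dots,(M-1)/M\}$,*
$$D_\nu(\tau)=2\lceil\nu/2\rceil+2\lfloor M/2\rfloor .$$
*Moreover $q(\tau)=D_\nu(\tau)$, except that $q(\tau)=D_\nu(\tau)-2$ when $d=1$, $\nu$ is odd and $M$ is even.*
3. *Some pattern depending only on $M$ and $d$ has $q(\tau)\ge2M+2\lfloor d/2\rfloor$. If $M\ge4\nu-6$, then*
$$\max_\tau q(\tau)=2M+2\lfloor d/2\rfloor .$$

*Proof.* Statement 1 follows from Lemma 2.

*Statement 2.* The pattern is symmetric. Splitting into even and odd parts, we may take $f$ even in the definition of $D_\nu$, and $f,g$ of equal parity in that of $q$. Let $\nu_e$ and $\nu_o$ be the least even and odd integers not below $\nu$, and let $J=\lfloor M/2\rfloor$.

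A non-zero even member of $\mathcal Z_\nu$ lies in $\mathcal P_{\nu_e}$ and has at least $J+1$ zeros in $[0,\frac12]$. By Lemma 1 its degree is at least $\nu_e+2J$. A dimension count gives one of exactly that degree, and its integral is non-zero by Lemma 3(a). This evaluates $D_\nu$, and shows that even pairs cannot make $q$ smaller than $D_\nu$.

A non-zero odd $f\in\mathcal Z_\nu$ lies in $\mathcal P_{\nu_o}$ and vanishes at the $2\lceil M/2\rceil$ points of $\tau\cup\{\frac12\}$. By Lemma 1 its degree is at least $\nu_o+2\lceil M/2\rceil-2$. For odd $g$, therefore,
$$
\deg f+\deg g-D_\nu\ge(\deg g-1)+(\nu_o-\nu_e+1)+\big(2\lceil M/2\rceil-2J\big)-2 .
$$
Each bracket is even and non-negative. All three can vanish only if $d=1$, $\nu$ is odd and $M$ is even.

In that case the $M/2$ functions $\beta_\nu,\beta_{\nu+2},\dots,\beta_{\nu+M-2}$ have a non-zero combination $f$ that vanishes at the $M/2-1$ nodes in $(0,\frac12)$. Being odd and continuous, it vanishes on all of $\tau$. Lemma 3(b) gives $\int\beta_1f\ne0$, so $q=\nu+M-1=D_\nu-2$.

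*Statement 3.* Put $k=d$ if $0\notin\tau$, and $k=d+1$ if $0\in\tau$. We claim that
$$
D_k(\tau)\le q(\tau)\le\max\{D_k(\tau),\,M+4\nu-6\}.
\tag{11}
$$
Let $f\in\mathcal Z_\nu$ and $g\in\mathcal P_d$. By Leibniz's rule, $fg\in\mathcal Z_d$. If $0\in\tau$, then $f(0)=f(1)=0$, so the derivatives of $fg$ of order $d-1$ also agree at the endpoints. Thus $fg\in\mathcal Z_k$, which proves the first inequality.

For the second, let $f_*\in\mathcal Z_k$ attain $D_k(\tau)$. By Hermite interpolation, choose $f$ and $g$ with $f|_\tau=0$ and with the following Taylor expansions through order $\nu-2$ at both endpoints $a\in\{0,1\}$:
$$
f\sim1,\quad g\sim f_*\quad\text{if }0\notin\tau;\qquad\quad
f\sim x-a,\quad g\sim\frac{f_*}{x-a}\quad\text{if }0\in\tau .
$$
This is possible with $\deg f\le M+2\nu-3$ and $\deg g\le2\nu-3$, and it gives $f\in\mathcal Z_\nu$ and $g\in\mathcal P_d$. The difference $f_*-fg$ vanishes on $\tau$, and through order $\nu-2$ at both endpoints, so it lies in $\mathcal Z_\nu$. Since $\int f_*\ne0$, one of the pairs $(f,g)$ and $(f_*-fg,1)$ has a product with non-zero integral. This proves (11).

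By Lemma 2, $D_k(\tau)\le2M+2\lfloor d/2\rfloor$ whether or not $0\in\tau$. Together with (11), this gives the upper bound for $M\ge4\nu-6$. For odd $d$, Lemma 2 supplies a pattern with $q\ge D_d=2M+d-1$. For even $d$, it supplies a pattern containing $0$ with $q\ge D_{d+1}=2M+d$. ∎

For the sampling scheme of [1], where $\tau=\{0\}$, the best attainable bias under the conditions of Statement 2 of Theorem 1 is of exact order $h^{2\lceil\nu/2\rceil}$. Take, for instance, a plant of relative degree one with proportional control and a ZOH reference. No rule of the form (1) then improves on $h^2$ over an open set of plants, however long its memory.

Equally spaced oversampling gains on average one order per added sample, whereas optimal placement gains two. For even $d$, a biproper controller and a ZOH reference, the exponents $2M+2\lfloor d/2\rfloor$ and $2M+\nu-1$ coincide. The barrier is then sharp for every $M$, even among rules designed for the controller. For $d=M=2$, an optimal pattern is $\{0,\frac12\}$, the nodes of the spline quadrature in [7, 8].

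Two cases are not settled. When $q<D_\nu$, the best exponent for a fixed controller is only located between these numbers. When $M<4\nu-6$, we give no general closed form for $\max_\tau q$. The barriers also do not cover reconstructions that use the output samples or the current plant model.
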